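# How Many Sketches and How Many Samples? Optimal Sketching of Sparse and Low-Rank Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A covariance sketching scheme reduces each of $Q$ random vectors to one number, its inner product with one of $L$ sketching vectors. We consider $N\times N$ covariances made of a rank-$R$ matrix with $K$ nonzero rows and white noise of any level, including zero. For every $L$ that exceeds $KR$ by logarithmic factors, we determine the least possible $Q$, up to logarithmic factors, as a function of all the parameters and the accuracy. The lower bound holds for all adaptively chosen sketching vectors and all estimators. A polynomial-time algorithm attains it with no assumption on eigengaps or row sizes. We also show that the nested sketches of Bahmani and Romberg are sample-optimal among preselected vectors whenever $R\ge3$. For bounded rank and unit noise, preselected vectors need about $N^2K$ samples, while adaptive ones need about $NK+N^2/L$.

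## I. Introduction

We determine the cost of estimating a simultaneously sparse and low-rank covariance matrix when only one inner product is kept from each sample. Rank-one sketches of structured covariances were studied in [2]. Bahmani and Romberg [1] showed that $L=O(KR\log N)$ tailored vectors allow stable recovery in polynomial time. Their theorem treats sampling error as bounded noise. It leaves open how many samples $Q$ are needed, whether other vectors would need fewer, and whether a small $L$ must be paid for with a large $Q$. We answer all three questions.

The closest results on sample size do not involve sparsity or a limit on $L$. Cai and Zhang [3] estimate spiked covariances from one random projection per sample. Azizyan, Krishnamurthy and Singh [4] give minimax rates for random projections of unstructured covariances. Saad-Falcon, Ancelin and Romberg [5] estimate one dense eigenvector from two measurements per sample, and separate adaptive ($N^2$) from nonadaptive ($N^3$) sensing. Blanchard, Ostrovskii and Saha [6] prove an adaptive lower bound of order $p^2d$ for a related problem with a hidden $p$-dimensional subspace of $\mathbb R^d$. For sparse models, [7] studies detection with adaptive coordinate measurements, and [8] gives memory–sample lower bounds.

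The main algorithmic step here is to find the support through a chain of random coordinate sets of doubling density. The active coordinates found in one set serve as a reference signal for searching the next. The lower bounds show that the resulting algorithm is optimal in every regime. Thus this problem has no computational–statistical gap beyond logarithms, in contrast with sparse PCA from full samples [9].

### A. Data model

The samples $x_1,x_2,\ldots$ are independent and $\mathrm{Normal}(0,\Sigma)$, with
$$\Sigma=S+\nu\,\mathrm{Id}.$$
The noise level $\nu\ge0$ is known, and $\nu=0$ is the model of [1]. The matrix $S$ lies in the class $\mathcal S(N,K,R)$ of positive semidefinite $N\times N$ matrices with $\|S\|\le1$, rank at most $R$, and at most $K$ nonzero rows. We call the indices of these rows *active*, and assume $2R\le K\le N$.

An estimator is *$\epsilon$-accurate* if
$$\mathrm E\|\widehat S-S\|_F^2\le R\epsilon^2\qquad\text{for all }S\in\mathcal S(N,K,R).\tag{1}$$
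The squared error allowed per active row is
$$\tau=R\epsilon^2/K.$$

The letters $c,C$ denote absolute constants. We put $\Lambda=C\log(N/\epsilon)$ with $C$ large, and $\widetilde O$ hides powers of $\Lambda$. "With high probability" means except with probability $(\epsilon/N)^{C'}$, where $C'$ can be made as large as needed. We use only polynomially many such events.

### B. Choosing the sketching vectors

An *$(L,Q)$-scheme* observes $\langle a_t,x_t\rangle$ for $t\le Q$, and there are always at most $L$ distinct vectors among the $a_t$. Each $a_t$ may depend on earlier observations and on internal randomness. The vectors are *preselected* if they do not depend on the observations.

Write $\bar y(a)$ for the average of $\langle a,x\rangle^2$ over $T$ fresh samples. Our algorithm uses two kinds of vectors. The first is the indicator $1_P$ of a pool $P$ of coordinates. The second is a pair $a_\pm=p/\sqrt\alpha\pm q/\sqrt\beta$, which gives the unbiased *pair estimate*
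$$\tfrac14\sqrt{\alpha\beta}\,\big(\bar y(a_+)-\bar y(a_-)\big)-\nu\langle p,q\rangle\tag{2}$$
of $q^{\mathsf T}Sp$. We take $\alpha$ and $\beta$ to be upper bounds on $p^{\mathsf T}\Sigma p$ and $q^{\mathsf T}\Sigma q$.

### C. Estimating the covariance

The algorithm uses three subroutines. The first two combine diagonal thresholding [10] with random hashing [11], and the third is a noisy power method [12]. Their parameters $B$ and $T$ are set in Section II-D.

- **Screen**$(\Omega,s)$. Partition $\Omega$ uniformly at random into $B$ pools whose sizes differ by at most one. Flag a pool $P$ if $\bar y(1_P)-\nu|P|\ge s/2$. Repeat $\Lambda$ times, and return the indices flagged in a majority of the repetitions.

- **Probe**$(\Omega,F,t)$, where $F$ has $r$ orthonormal columns. Proceed as in Screen with a different test. In each repetition, draw a uniform unit vector $p$ in the range of $F$. Flag $P$ if the pair estimate of $1_P^{\mathsf T}Sp$ has magnitude at least $\frac1{20}\sqrt{t/r}$.

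- **Range**$(J,\mu)$. Build a matrix $F$, initially empty, with orthonormal columns supported on $J$. Let $\Pi$ project onto the vectors supported on $J$ and orthogonal to $F$. For $\mu'=\frac12,\frac14,\ldots$, ending with the first $\mu'\le\mu$, make $C(R+\Lambda)$ passes. A pass runs $\Lambda$ power iterations on $\Pi S\Pi$ from a random unit vector in the range of $\Pi$, then enlarges $F$ to span all the iterates. Each product is assembled from pair estimates against a random orthonormal basis of that range.

The estimator has two stages.

1. **Support stage.** Produce a set $J$ by the cheaper of two methods.

   a) *By variances.* Set $J=\mathrm{Screen}([N],\tau)$.

   b) *By correlations* (for $\nu>0$). Start with $J'=\mathrm{Screen}([N],N\nu/K)$. For each $s\in\{1,\frac12,\ldots\}$ with $s\ge\sqrt R\epsilon/(2K)$, put
   $$d=\max\{\tau,\epsilon s\},\qquad \rho_k=\min\{1,2^k\Lambda s^2/d\}.$$
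   Let $\Omega_k$ contain each index independently with probability $\rho_k$. Set $J_0=\mathrm{Screen}(\Omega_0,s)$. While $\rho_k<1$, compute
   $$F_k=\mathrm{Range}(J_k,\rho_k\epsilon/8),\qquad J_{k+1}=\mathrm{Probe}(\Omega_{k+1},F_k,\rho_k\tau/4).$$
   Add the last $J_k$ to $J'$. After all values of $s$, set $F'=\mathrm{Range}(J',\epsilon)$ and $J=J'\cup\mathrm{Probe}([N],F',\tau)$.

2. **Low-rank stage.** Compute $F=\mathrm{Range}(J,\mu)$ with $\mu=\min\{\epsilon,\max\{\epsilon^2,\nu\}\}$. Let $f_j$ be its columns, and let $q_i$ be a random orthonormal basis of the range of $\Pi$. Form pair estimates of all $f_j^{\mathsf T}Sf_{j'}$ and $q_i^{\mathsf T}Sf_j$. Output the matrix $\widehat S$ that has these entries in the basis $(f,q)$ and is zero elsewhere.

The chain in 1b resembles recursive uniform sampling for matrix approximation [13]. The last stage handles only matrices of dimension at most $K$.

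### D. Noise magnitude

For $T\ge\Lambda$, Bernstein's inequality [14] gives, with high probability,
$$|\bar y(a)-a^{\mathsf T}\Sigma a|\le C\sqrt{\Lambda/T}\;a^{\mathsf T}\Sigma a.\tag{3}$$
If $\alpha$ and $\beta$ are valid bounds, then $a_\pm^{\mathsf T}\Sigma a_\pm\le4$. The error $e$ of (2) then satisfies
$$|e|\le C\sqrt{\alpha\beta\Lambda/T}.\tag{4}$$
The same inequality gives (4) for $\sum_i\theta_ie_i$, where $\theta$ is a fixed unit vector and the $e_i$ are errors of independent estimates with the same $\alpha,\beta,T$.

## II. Analysis

Put $L_N=\min\{L,N\}$ and
$$\Phi(L)=KR^2+\frac{R^3+K^2R\,\nu(1+\nu)}{\epsilon^2}+\frac{N^2\nu^2}{L_N\epsilon^2}+\min\left\{\frac{NR\,\nu(1+\nu)}{\tau},\ \frac{N\nu}{\tau}+\frac{N^2\nu^2}{L_N\tau^2}\right\}.\tag{5}$$
The first two summands are the cost when the support is known. The third is the cost of finding the first active indices with only $L$ vectors. The last is the cost of finding the others, by correlations or by variances.

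**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $2R\le K\le N$, $\nu\ge0$ and $0<\epsilon\le\epsilon_0$.*

*(i) Every $\epsilon$-accurate $(L,Q)$-scheme has $Q\ge c\,\Phi(L)$.*

*(ii) If $L\ge KR\log^C(N/\epsilon)$, there is an $\epsilon$-accurate $(L,Q)$-scheme with $Q\le\Phi(L)\log^C(N/\epsilon)$. It uses a number of arithmetic operations polynomial in $N$ and $Q$.*

**Theorem 2.** *In the same setting, suppose that $R\ge3$ or $N\nu\ge1$. Every $\epsilon$-accurate scheme with preselected vectors has*
$$Q\ge c\,K(R+N\nu)^2/\epsilon^2,$$
*however large $L$ is. The scheme of [1] attains this bound up to logarithmic factors, with $L=\widetilde O(KR)$.*

We prove the theorems from five lemmas, whose proofs close the section.

### A. Accuracy of the algorithm

The following guarantees hold with high probability. In each of them, $L$ is as in Theorem 1(ii).

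**Lemma 1.** *If $|\Omega|\le n$, then $\mathrm{Screen}(\Omega,s)$ returns only active indices, including every $i\in\Omega$ with $S_{ii}\ge s$. It uses $\widetilde O(K)+L/\Lambda^2$ vectors and*
$$\widetilde O\Big(K+\frac{n\nu}s+\frac{n^2\nu^2}{\min\{L,n\}s^2}\Big)$$
*samples.*

**Lemma 2.** *Let $1/K\le\rho\le1$. Suppose that $|\Omega|\le2\rho N$ and that $\Omega$ has at most $2\rho K$ active indices. Then $\mathrm{Probe}(\Omega,F,t)$ returns only active indices, including every $i\in\Omega$ with $S_{ii}\le N\nu/K$ and $\|e_i^{\mathsf T}SF\|^2\ge t$. It uses $\widetilde O(K)$ vectors and $\widetilde O(K+\rho Nr\nu(1+\nu)/t)$ samples.*

**Lemma 3.** *If $|J|\le n$ and $\mu$ is at least a fixed power of $\epsilon/N$, then $\mathrm{Range}(J,\mu)$ returns $r=\widetilde O(R)$ columns with $\|\Pi S\Pi\|\le\mu$. It uses $\widetilde O(nR)$ vectors and $\widetilde O(nR^2+n^2R\nu(\nu+\mu)/\mu^2)$ samples.*

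Writing $S=S^{1/2}S^{1/2}$ gives, for any matrices $X,Y$,
$$\|X^{\mathsf T}SY\|_F^2\le\|X^{\mathsf T}SX\|_F\|Y^{\mathsf T}SY\|_F,\qquad \|e_i^{\mathsf T}S\Pi\|^2\le S_{ii}\|\Pi S\Pi\|.\tag{6}$$
In particular, the Frobenius norm of a positive semidefinite block matrix is at most the sum of the Frobenius norms of its diagonal blocks. We regard submatrices of $S$ as padded with zeros.

*Support by variances.* Every row outside $J$ has squared norm at most $S_{ii}<\tau$. Hence $\|S-S_{JJ}\|_F^2\le2K\tau=2R\epsilon^2$. By Lemma 1, the cost is $\widetilde O(K)$ plus, up to logarithms, the second entry of the minimum in (5).

*Support by correlations.* Fix $s$, and consider the indices with $s\le S_{ii}<2s$ and $S_{ii}<N\nu/K$. Repeatedly delete an index $i$ for which the sum of $S_{ij}^2$ over the remaining $j$ is less than $d$. Let $H$ be the set that survives and $E$ the set deleted. Then
$$\|S_{EE}\|_F^2\le2d|E|\le2K\tau+2\epsilon\operatorname{tr}S_{EE}\le2R\epsilon^2+2\epsilon\sqrt R\,\|S_{EE}\|_F,$$
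so $\|S_{EE}\|_F\le3\sqrt R\epsilon$. We show that the chain finds all of $H$.

The restriction on $s$ gives $s^2/d\ge1/(4K)$. Thus either $\rho_k=1$ or $\rho_kK\ge\Lambda/4$. By Chernoff's bound, $\Omega_k$ has at most $2\rho_kN$ elements and at most $2\rho_kK$ active ones. For $i,j\in H$ we have $S_{ij}^2\le4s^2$, while $\rho_kd\ge\Lambda s^2$ unless $\rho_k=1$. Chernoff's bound therefore also gives
$$\sum_{j\in H\cap\Omega_k}S_{ij}^2\ge\rho_kd/2\qquad\text{for all }i\in H.$$

We claim that $J_k$ consists of active elements of $\Omega_k$ and contains $H\cap\Omega_k$. For $k=0$ this is Lemma 1. Suppose it holds for $k$, and let $i\in H$. Lemma 3 and (6) give
$$\|e_i^{\mathsf T}S\Pi\|^2\le2s\cdot\rho_k\epsilon/8\le\rho_kd/4.$$
It follows that $\|e_i^{\mathsf T}SF_k\|^2\ge\rho_kd/4\ge\rho_k\tau/4$, and Lemma 2 proves the claim for $k+1$. At the end $\Omega_k=[N]$, so $H\subseteq J'$.

Let $D$ be the set of active indices outside $J'$. Each of them either lies in one of the $O(\Lambda)$ deleted sets or has $S_{ii}<\sqrt R\epsilon/K$. The latter indices form a block of trace at most $\sqrt R\epsilon$. Hence $\|S_{DD}\|_F\le C\Lambda\sqrt R\epsilon$.

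For the projector $\Pi$ associated with $F'$, (6) now gives $\|S_{DJ'}\Pi\|_F^2\le C\Lambda R\epsilon^2$. Every index of $D$ has $S_{ii}<N\nu/K$, so those missed by the final probe have $\|e_i^{\mathsf T}SF'\|^2<\tau$. Therefore
$$\|S-S_{JJ}\|_F^2\le\|S_{DD}\|_F^2+2\big(K\tau+C\Lambda R\epsilon^2\big)\le C\Lambda^2R\epsilon^2.$$

We next count samples.

- The first screening costs $\widetilde O(K)$.
- A screening of $\Omega_0$ has $n=\widetilde O(Ns^2/d)$. Since $d\ge\epsilon s$ and $d\ge\tau$, it costs
$$\widetilde O\Big(K+\frac{N\nu}\epsilon+\frac{N\nu^2}\tau+\frac{N^2\nu^2}{L\epsilon^2}\Big).$$
- A call to Range has $n\le2\rho K$ and $\mu\ge\rho\epsilon/8$ for some $\rho\le1$. It costs $\widetilde O(KR^2+K^2R\nu(1+\nu)/\epsilon^2)$.
- A call to Probe costs $\widetilde O(K+NR\nu(1+\nu)/\tau)$.

There are $O(\Lambda^2)$ calls, and $\tau\le\epsilon$. The total is therefore bounded, up to logarithms, by (5) with the first entry of the minimum.

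*Low-rank stage.* In each of the cases $\nu\le\epsilon^2$, $\epsilon^2<\nu\le\epsilon$ and $\nu>\epsilon$, we have $\nu(\nu+\mu)/\mu^2\le2\nu(1+\nu)/\epsilon^2$. So the call to Range costs $\widetilde O(\Phi)$. The discarded block satisfies $\|\Pi S\Pi\|_F\le\sqrt R\epsilon$.

Let $n'\le K$ be the rank of $\Pi$. We may take $\alpha=1+\nu$ for the $f_j$. Since the $q_i$ are uniformly oriented, with high probability we may take $\beta=\nu+C\Lambda\mu R/n'$ for them. By (4), estimating all $q_i^{\mathsf T}Sf_j$ to total squared error $R\epsilon^2$ costs
$$\widetilde O\big(KR+KR(K\nu+\mu R)(1+\nu)/\epsilon^2\big).$$
This is $\widetilde O(\Phi)$ because $\mu\le\epsilon^2+\nu$. Estimating all $f_j^{\mathsf T}Sf_{j'}$ to the same error costs $\widetilde O(R^3(1+\nu)^2/\epsilon^2)$, which is also $\widetilde O(\Phi)$.

Altogether $\|\widehat S-S\|_F\le C\Lambda\sqrt R\epsilon$ with high probability. There are at most $\Lambda/2$ screenings, so at most $\widetilde O(KR)+L/2$ vectors are used. Run the algorithm with $\epsilon/(C\Lambda)$ in place of $\epsilon$, stop it if it exceeds either budget, and project its output onto the Frobenius ball of radius $\sqrt R$. This gives (1) and proves Theorem 1(ii). ∎

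### B. Lower bounds for adaptive vectors

It suffices to bound $Q$ below by each summand of (5). We normalize $\|a_t\|=1$. A bound for $\nu=0$ holds for every $\nu$, since noise can be added to the observations. We use
$$\mathrm{KL}\big(\mathrm{Normal}(0,v)\,\|\,\mathrm{Normal}(0,v')\big)\le\frac{(v-v')^2}{2vv'}.\tag{7}$$

Let $n=K-R$ and $\delta=C_0\epsilon/\sqrt K$. Let $Z\in\mathbb R^{n\times R}$ have independent entries that are either all standard Gaussian or all random signs. Put
$$W=\begin{bmatrix}\mathrm{Id}_R\\ \delta Z\\ 0\end{bmatrix},\qquad S=\tfrac14WW^{\mathsf T}.\tag{8}$$
This matrix is in the class when $\delta\|Z\|\le1$, and $\delta Z/4$ is one of its blocks. Rescale the corresponding block of $\widehat S$ and project it onto the Frobenius ball of radius $\sqrt R/\delta$. Since $\mathrm E\|Z\|^4\le CK^2$, the resulting estimate obeys
$$\mathrm E\|\widehat Z-Z\|_F^2\le\frac{16R\epsilon^2}{\delta^2}+4R\,\mathrm E\big[\|Z\|^21_{\delta\|Z\|>1}\big]\le KR\Big(\frac{16}{C_0^2}+CC_0^2\epsilon^2\Big)\le\frac{nR}{100}.\tag{9}$$
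Here we fix $C_0$ large and then $\epsilon_0$ small. We then also have $\mathrm E\|W\|^2\le2$.

If $b$ and $u$ are the first two blocks of $a$, the observation has variance
$$v=\tfrac14\|w\|^2+\nu,\qquad w=W^{\mathsf T}a=b+\delta Z^{\mathsf T}u.$$
Suppose $\nu>0$. Changing $w$ to $w+\zeta$ produces a divergence satisfying
$$\mathrm{KL}\le\frac{\|\zeta\|^2}{2\nu},\qquad \mathrm{KL}\le C\Big(\frac{\langle w,\zeta\rangle^2}{v^2}+\frac{\|\zeta\|^4}{\nu^2}\Big).\tag{10}$$
The first bound follows from (7), because $|\sqrt v-\sqrt{v'}|\le\|\zeta\|/2$ and $v,v'\ge\nu$. It implies the second when $\|\zeta\|^2\ge\nu$. Otherwise $v'\ge v/4$, and the second follows from (7) by expanding $v'-v$. We also have
$$\frac{\|w\|^2}{v^2}\le\min\Big\{\frac4\nu,\frac{\|W\|^2}{\nu^2}\Big\}\le\frac{8\|W\|^2}{\nu(1+\nu)}.\tag{11}$$

*The term $KR^2$.* Without noise, an adaptive scheme can make the variance of an observation arbitrarily small, so there is no uniform bound on the information in one sample. The next lemma handles this difficulty.

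**Lemma 4.** *Let $Z\in\mathbb R^{n\times R}$ be standard Gaussian with $R\ge3$. For $t\le Q$, observe $y_t\sim\mathrm{Normal}(0,\|w_t\|^2)$, where $w_t=b_t+Z^{\mathsf T}u_t$ and $(b_t,u_t)$ is chosen from the past. Every estimator satisfies*
$$\mathrm E\|\widehat Z-Z\|_F^2\ge nR\exp\Big(-\frac{2Q}{n(R-2)^2}\Big)$$
*and*
$$\mathrm E\|\widehat Z-Z\|_F^2\ge\frac{n^2R}{n+\frac2R\sum_t\mathrm E[\|u_t\|^2/\|w_t\|^2]}.$$

Take $\nu=0$ and $Z$ Gaussian, and absorb $\delta$ into $u_t$. For $R\ge3$, the first bound and (9) give $Q\ge cKR^2$. For $R\le2$, reveal every $Z^{\mathsf T}u_t$. The part of $Z$ orthogonal to the $u_t$ remains standard Gaussian, so the error is at least $(n-Q)R$. Again $Q\ge cKR^2$.

*The term $K^2R\nu(1+\nu)/\epsilon^2$.* If $\nu<\tau$, this is at most $2KR^2$. Assume $\nu\ge\tau$ and let $Z$ have random signs. By (9), the signs of $\widehat Z$ are wrong on an expected fraction at most $1/100$ of the entries.

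We apply Assouad's argument, as is done for adaptive sensing in [15] and [5]. By Pinsker's inequality, the divergence between the transcripts for $Z$ and for $Z$ with one entry flipped is at least $1$ on average over $Z$ and the entry. Flipping entry $(i,j)$ gives $\zeta=\pm2\delta u_ie_j$. The chain rule, (10) and (11) yield
$$nR\le CQ\Big(\frac{\delta^2}{\nu(1+\nu)}+\frac{R\delta^4}{\nu^2}\Big)\le\frac{CQ\delta^2}{\nu(1+\nu)}.$$
The last step uses $R\delta^2=C_0^2\tau$ and $\tau\le\min\{1,\nu\}$. This is the required bound.

*The term $R^3/\epsilon^2$.* Take $\nu=0$. For $R\ge2$, put $R'=\lfloor R/2\rfloor$. If $S'\in\mathcal S(2R',2R',R')$, then $(S'+\mathrm{Id})/2$, padded with zeros, lies in $\mathcal S(N,K,R)$. Our scheme thus estimates $S'$ at noise level $1$ with accuracy $4\epsilon$. The preceding bound gives $Q\ge cR^3/\epsilon^2$, after decreasing $\epsilon_0$.

For $R=1$, the scheme distinguishes $\frac12e_1e_1^{\mathsf T}$ from $(\frac12+20\epsilon)e_1e_1^{\mathsf T}$. By (7), each sample contributes divergence $O(\epsilon^2)$, so $Q\ge c/\epsilon^2$.

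*The terms involving $N$.* Assume $\nu>0$. Take disjoint groups $G_1,\ldots,G_m\subseteq[N]$ of equal size, covering $N'\ge N/4$ indices. Independently for each $j$, draw a fair bit $\sigma_j$, a uniform position $i_j\in G_j$, and a random mark $z_j$. Let $S$ be a function of these variables that does not depend on $(i_j,z_j)$ when $\sigma_j=0$.

For $i$ in a group with $\sigma_j=0$, consider switching that group on at position $i$. Let $\Delta_i(a)$ be the divergence from the current law of $\langle a,x\rangle$ to the new law, averaged over the mark. Set $\Delta_i=0$ for all other $i$.

**Lemma 5.** *If an $(L,Q)$-scheme estimates the bits with at most $m/100$ expected errors, then, with $h=100L/N'$,*
$$N'\le2Q\;\mathrm E\sup_{\|a\|=1}\sum_{i:\,a_i^2\le h}\Delta_i(a).$$

The restriction on the sum is where $L$ enters, through
$$\sum_{i:\,a_i^2\le h}a_i^4\le\min\{1,h\}\le400L_N/N.\tag{12}$$

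First take $m=R$ and $S=C_0\epsilon\sum_j\sigma_je_{i_j}e_{i_j}^{\mathsf T}$. Estimate $\sigma_j$ by thresholding $\|\widehat S_{G_jG_j}\|_F$ at $C_0\epsilon/2$. Each mistake costs squared error at least $C_0^2\epsilon^2/4$, so Lemma 5 applies. By (7), $\Delta_i(a)\le C\epsilon^2a_i^4/\nu^2$. Together with (12), this gives $Q\ge cN^2\nu^2/(L_N\epsilon^2)$.

Next take $m=\lfloor K/2\rfloor$ groups outside $[R]$, with marks uniform in $\{\pm1\}^R$. Let $W$ have the identity in its first $R$ rows, the row $\sigma_j\delta z_j^{\mathsf T}$ at each position $i_j$, and zeros elsewhere. Put $S=WW^{\mathsf T}/4$. As before, $\mathrm E\|W\|^2\le2$, and $S$ is in the class except with probability $CC_0^2\epsilon^2$.

Estimate $\sigma_j$ by thresholding $\|\widehat S_{G_j,[R]}\|_F$ at $\delta\sqrt R/8$. The expected number of mistakes is at most $64K/C_0^2+CC_0^2\epsilon^2m\le m/100$, so Lemma 5 applies again. Switching on position $i$ gives $\zeta=\delta a_iz$. Thus
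$$\|\zeta\|^2=C_0^2\tau a_i^2,\qquad \mathrm E_z\langle w,\zeta\rangle^2=C_0^2\tau a_i^2\|w\|^2/R.$$
The two bounds in (10), together with (11) and (12), give
$$N\le\frac{CQ\tau}\nu\qquad\text{and}\qquad N\le CQ\Big(\frac{\tau}{R\nu(1+\nu)}+\frac{L_N\tau^2}{N\nu^2}\Big).$$
For nonnegative numbers, $\min\{X,Y+Y'\}\le Y+\min\{X,Y'\}$. These two inequalities therefore bound $Q$ below by a constant times the minimum in (5). This proves Theorem 1(i). ∎

### C. Preselected vectors

We may condition on the sketching vectors, since they are independent of $S$. We then place the family (8) in a random position, which is revealed to the estimator. The bound (9) still holds.

Suppose first that $R\ge3$. Take $\nu=0$ and $Z$ Gaussian, and rotate the first $K$ coordinates by a uniform orthogonal matrix. For each sketching vector that does not vanish on these coordinates, $(b,u)$ is then uniformly oriented. The ratio $\|u\|^2/\|b+\delta Z^{\mathsf T}u\|^2$ is scale invariant, so we may compute its mean with $(b,u)$ standard Gaussian.

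For every fixed $z$ we have $\mathrm E\|b+z\|^{-2}\le1/(R-2)$, so this mean is at most $n/(R-2)$. The second bound of Lemma 4 and (9) give
$$1+\frac{2Q\delta^2}{R(R-2)}\ge100,$$
and hence $Q\ge cKR^2/\epsilon^2$.

Next let $\nu>0$, let $Z$ have random signs, and permute all $N$ coordinates uniformly. Flipping $Z_{ij}$ changes $v$ by
$$\pm\delta u_i\Big(b_j+\delta\sum_{k\ne i}Z_{kj}u_k\Big).$$
For two distinct random coordinates of a unit vector, the expected product of their squares is at most $1/(N(N-1))$. The mean square of the change is therefore at most $\delta^2(1+K\delta^2)/(N(N-1))\le C\delta^2/N^2$. By (7) and Assouad's argument, $1\le CQ\delta^2/(N^2\nu^2)$, so $Q\ge cKN^2\nu^2/\epsilon^2$.

These two bounds prove the lower bound of Theorem 2. When $R\le2$ and $N\nu\ge1$, the second one suffices.

For the upper bound we use Theorem 1 of [1]. Let $\Psi\in\mathbb R^{M\times N}$ have a sufficiently small restricted isometry constant of order $2K$. Let $a_l=\Psi^{\mathsf T}g_l$ for $l\le L$, where the $g_l$ are standard Gaussian and $L\ge C_1RM$. That theorem gives, with probability $1-e^{-cM}$, a polynomial-time estimate with error at most $C\eta/\sqrt L$ from the values $a_l^{\mathsf T}Sa_l$ corrupted by noise of norm at most $\eta$.

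Take $M=K\Lambda$ and $L=\lceil C_1RM\rceil$, and let $\Psi$ have independent $\mathrm{Normal}(0,1/M)$ entries. With high probability, $a_l^{\mathsf T}\Sigma a_l=\widetilde O(\operatorname{tr}\Sigma)=\widetilde O(R+N\nu)$ for all $l$. By (3), the values $\bar y(a_l)-\nu\|a_l\|^2$ have $\eta/\sqrt L=\widetilde O((R+N\nu)/\sqrt T)$. So $T=\widetilde O((R+N\nu)^2/(R\epsilon^2))$ suffices, and $Q=LT$ is as claimed. Projecting the output as before gives (1). ∎

### D. Proofs of the lemmas

Call a pool *clean* for $i$ if it contains $i$ and no other active index. Suppose $\Omega$ has at most $k$ active indices and $B\ge\min\{|\Omega|,40k\}$. Then the pool of a given $i$ is clean with probability at least $39/40$.

*Proof of Lemma 1.* We may take $n=|\Omega|$. Let
$$B=\min\Big\{n,\ \max\big\{40K,\ \min\{\lfloor L/\Lambda^3\rfloor,\lceil n\nu/s\rceil\}\big\}\Big\}.$$
The pools have size at most $m=2n/B$. With $T=C\Lambda(1+m\nu/s)^2$, the relative error in (3) is at most $s/(4(s+m\nu))$.

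A clean pool has variance $S_{ii}+\nu|P|$. Its statistic is therefore at most $s/4$ when $i$ is inactive, and at least $3s/4$ when $S_{ii}\ge s$. The majority vote is correct for all such $i$ with high probability. The number of samples is $\widetilde O(B+n^2\nu^2/(Bs^2))$, which is within the stated bound. ∎

*Proof of Lemma 2.* Take $B=\min\{|\Omega|,\lceil80\rho K\rceil\}$, so that pools have size at most $2N/K$. Let $i$ be inactive or satisfy $S_{ii}\le N\nu/K$. For a pool that is clean for $i$, the bounds $\alpha=1+\nu$ and $\beta=3N\nu/K$ are valid, and $1_P^{\mathsf T}Sp=e_i^{\mathsf T}Sp$.

With $T=C\Lambda(1+\alpha\beta r/t)$, the error in (4) is at most $\frac1{30}\sqrt{t/r}$. If $i$ is inactive, the true value is zero and the pool is not flagged. If $\|e_i^{\mathsf T}SF\|^2\ge t$, the true value has magnitude at least $\frac1{10}\sqrt{t/r}$ with probability at least $0.9$ over $p$, and then the pool is flagged. The majority vote is correct with high probability, and the cost is $2\Lambda BT$. ∎

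*Proof of Lemma 3.* Write $A=\Pi S\Pi$. Its norm and trace do not increase as $F$ grows. By induction, $\|A\|\le2\mu'$ when level $\mu'$ begins.

Consider one pass. Let $n'$ be the rank of $\Pi$, let $R'=\min\{R,n'\}$, and let $\theta$ be a top unit eigenvector of $A$. With high probability, the bounds
$$\alpha=\nu+2\mu',\qquad \beta=\nu+C\Lambda\mu'R'/n'$$
are valid for the iterates and the random basis vectors, respectively. Take $T=C\Lambda(1+n'\alpha\beta/\mu'^2)$. By (4), the error $z$ in each product satisfies
$$\|z\|\le\mu'/32,\qquad |\langle z,\theta\rangle|\le\mu'/(32\sqrt{n'}).$$

Suppose $\lambda=\|A\|\ge\mu'$. With probability at least $3/4$, the initial vector has $|\langle f,\theta\rangle|\ge1/(4\sqrt{n'})$. As long as $\|Af\|\le\lambda/4$, an iteration multiplies this overlap by at least $(7/8)/(9/32)>2$. Hence some iterate has $\|Af\|>\lambda/4$, and therefore
$$f^{\mathsf T}Af\ge\|Af\|^2/\lambda>\mu'/16.$$
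Adding this iterate to the span of $F$ lowers $\operatorname{tr}A$ by more than $\mu'/16$.

The trace begins the level at no more than $2\mu'R$, so this can happen at most $32R$ times. After $C(R+\Lambda)$ passes, $\|A\|<\mu'$ with high probability.

There are $\widetilde O(R)$ products in total. Each uses $2n'$ vectors and
$$2n'T=\widetilde O\big(nR+n^2\nu(\nu+\mu')/\mu'^2\big)$$
samples, where we used $R'\le n$. Since $\mu'\ge\mu/2$, the lemma follows. ∎

*Proof of Lemma 4.* We combine the Bayesian Cramér–Rao argument [16], a determinant potential familiar from linear bandits [17], and Hardy's inequality
$$\int_{\mathbb R^R}\frac{\psi^2}{\|w\|^2}\,dw\le\frac4{(R-2)^2}\int_{\mathbb R^R}\|\nabla\psi\|^2\,dw.$$
The latter follows from $\operatorname{div}(w/\|w\|^2)=(R-2)/\|w\|^2$ by integration by parts and Cauchy–Schwarz.

Queries with $u_t=0$ carry no information and can be ignored. Let $\pi_t$ be the posterior density of $Z$ after $t$ observations, and let $\mathrm E_t$ denote conditional expectation given them. Almost surely all $y_t\ne0$. Then $\sqrt{\pi_t}$ is a Gaussian times a bounded smooth function with bounded gradient, which justifies the integrations below. Define
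$$g_t=\nabla\log\pi_t(Z)\in\mathbb R^{n\times R},\qquad M_t=\tfrac1R\,\mathrm E_t[g_tg_t^{\mathsf T}],\qquad M_0=\mathrm{Id}_n.$$

Integration by parts gives $\mathrm E_t[(Z-\widehat Z)g_t^{\mathsf T}]=-R\,\mathrm{Id}_n$ for any estimate based on $t$ observations. In particular, $M_t$ is invertible. Applying Cauchy–Schwarz to $\langle Z-\widehat Z,M_Q^{-1}g_Q\rangle$ gives
$$\mathrm E_Q\|\widehat Z-Z\|_F^2\ge R\operatorname{tr}M_Q^{-1}\ge nR\,(\det M_Q)^{-1/n}\ge\frac{n^2R}{\operatorname{tr}M_Q}.\tag{13}$$

The score increment is
$$g_t-g_{t-1}=\Big(\frac{y_t^2}{\|w_t\|^2}-1\Big)\frac{u_tw_t^{\mathsf T}}{\|w_t\|^2}.$$
It has mean zero given $Z$ and the past. Hence
$$\mathrm E_{t-1}M_t=M_{t-1}+\frac2R\,\mathrm E_{t-1}\big[\|w_t\|^{-2}\big]\,u_tu_t^{\mathsf T}.\tag{14}$$
Taking traces and applying Jensen's inequality in (13) proves the second assertion.

For the first, put $\kappa=u_t^{\mathsf T}M_{t-1}^{-1}u_t$ and $\theta=M_{t-1}^{-1}u_t/\kappa$, so that $\langle\theta,u_t\rangle=1$. Replacing $Z$ by $Z+\theta\xi^{\mathsf T}$ shifts $w_t$ by $\xi\in\mathbb R^R$. Apply Hardy's inequality to $\sqrt{\pi_{t-1}}$ on each such affine slice and integrate over the slices. This gives
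$$\mathrm E_{t-1}\|w_t\|^{-2}\le\frac{\mathrm E_{t-1}\|g_{t-1}^{\mathsf T}\theta\|^2}{(R-2)^2}=\frac{R}{(R-2)^2\kappa}.$$
By (14), the matrix determinant lemma and concavity of $\log\det$,
$$\mathrm E_{t-1}\log\det M_t\le\log\det M_{t-1}+\frac2{(R-2)^2}.$$
Sum over $t$ and apply Jensen's inequality to the determinant bound in (13). ∎

*Proof of Lemma 5.* To test $\sigma_j$, reveal all the other latent variables, including $i_j$ and $z_j$. Modify the scheme so that it stops and declares $\sigma_j=1$ just before it would use a vector with $a_{i_j}^2>h$.

Under $\sigma_j=0$, the position $i_j$ is independent of the unmodified transcript. In any run, at most $L/h$ coordinates satisfy $a_i^2>h$ for some vector used. Conditioning on $\sigma_j=0$ at most doubles nonnegative expectations. Therefore the probability of stopping under $\sigma_j=0$, averaged over $j$, is at most $2L/(hN')=1/50$. Under $\sigma_j=1$, stopping creates no error.

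The two error probabilities of the modified test thus have sum at most $1/25$, on average over $j$. By Pinsker's inequality, the divergences from $\sigma_j=0$ to $\sigma_j=1$ of the stopped experiments sum to at least $m$.

Now apply the chain rule and average over $(i_j,z_j)$, which are independent of the unmodified transcript under $\sigma_j=0$. The $j$th divergence is at most
$$\frac m{N'}\,\mathrm E\Big[\sum_{t\le Q}\ \sum_{i\in G_j:\,a_{t,i}^2\le h}\Delta_i(a_t)\ \Big|\ \sigma_j=0\Big].$$
Removing the conditioning costs a factor of two. Summing over $j$ proves the lemma. ∎

## III. Examples

The table lists the optimal number of samples in three regimes, up to logarithmic factors, for $L$ as in Theorem 1(ii).

| Regime | Preselected vectors | Adaptive vectors |
|---|---|---|
| $\nu=0$, $R\ge3$ | $KR^2/\epsilon^2$ | $KR^2+R^3/\epsilon^2$ |
| $\nu=1$, $R=O(1)$ | $N^2K/\epsilon^2$ | $(NK+N^2/L)/\epsilon^2$ |
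| $\nu=1$, $\epsilon=\epsilon_0$, $L\ge N$ | $N^2K$ | $K^2R+N\min\{K,K^2/R^2\}$ |

The first row is the model of [1]. There, adaptivity gains only logarithmic factors at constant accuracy, but at high accuracy it removes the dependence on $K$ from the leading term.

In the second row, additional preselected vectors are useless, while additional adaptive vectors help until $L$ reaches about $N/K$. In the third row, the best way to find the support changes from correlations to variances at $R\approx\sqrt K$.

The results leave logarithmic factors undetermined. They give no matching upper bound when $L$ is below the threshold of Theorem 1(ii). They also do not settle preselected vectors when both $R\le2$ and $N\nu<1$.
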